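# Interaction Selection in Partially Linear Models with Log-Concave Predictors: Sharp Eigenvalue Bounds from the Main-Effect Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Selection theory for interaction models needs a lower bound on the covariance matrix of the second-order terms. For Gaussian predictors this bound follows from the covariance of the main effects. We determine what remains true for log-concave predictors. For every isotropic log-concave vector $X\in\mathbb R^p$ and every nonzero symmetric matrix $A$, we prove that $\operatorname{Var}(X^TAX+b^TX)\ge c\|A\|_F^2/\operatorname{rank}A$, with a universal constant $c>0$. The order is sharp at every rank. Thus the smallest eigenvalue of the interaction covariance is at least $c/p$, and the Euclidean ball is the worst design up to a constant. The average variance inflation is nevertheless bounded. We also construct well-conditioned instruments for the interactions. They give a polynomial-time estimator for partially linear models with $s$ active terms, an unknown conditionally log-concave design with well-conditioned covariance, and a Hölder-$1/2$ function of a scalar index. When $n$ exceeds $s^2$ times logarithmic factors, its error is within a factor of order $\log^2(es)$ of the Gaussian rate $\sqrt{s\log p/n}$. No symmetry or heredity is assumed.

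**Keywords:** Interaction Selection, Partially Linear Model, Log-Concave Design, Sparse Eigenvalue, Moment Map

## 1. Introduction

In genetic and other high-dimensional studies, predictors act jointly and are rarely independent or normal. Consider the partially linear model with interaction terms

$$Y=\beta^TX+X^T\Gamma X+m(U)+\varepsilon,\tag{1}$$

where $X\in\mathbb R^p$, the vector $\beta$ contains the main effects, the symmetric matrix $\Gamma$ contains the quadratic and interaction effects, and $m$ is an unknown function of an index $U$. The accuracy with which $\Gamma$ can be recovered depends on how nearly collinear the products $X_jX_k$ are. One would like to control this through the covariance of $X$ alone.

Hao and Zhang [1] obtained such control for Gaussian predictors and used it to analyse forward selection under the marginality principle. Xia and Yan [2] proposed profile versions of these algorithms for model (1). Their condition (H1) bounds only the eigenvalues of the main-effect covariance, and they do not assume normal predictors. Their proof, however, needs an eigenvalue bound for models that contain interactions. Such a bound cannot hold without a condition on the shape of the distribution: for independent random signs, $X_j^2$ is constant.

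Log-concavity is a natural shape condition. It allows dependence and skewness, and includes the uniform distribution on every convex body. Carbery and Wright [3] proved anti-concentration for polynomials of log-concave vectors in terms of their moments. Glazer and Mikulincer [4] studied how to bound these moments below in terms of the coefficients. They obtained dimension-free variance bounds for product measures and showed that the Euclidean ball behaves differently. Recent work on the Kannan–Lovász–Simonovits problem gives dimension-free *upper* bounds on variances; see Letwin [5] for quadratic forms and Balasubramanian and Kasiviswanathan [6] for the Poincaré inequality.

However, we know of no sharp *lower* bound for quadratic forms that covers all log-concave distributions. In this paper we prove one. It shows that the smallest eigenvalue of a model with $s$ second-order terms can be of order $1/s$, but no smaller. We then show that this polynomial loss need not appear in the estimation error, provided that the residual is correlated with suitable instruments instead of the regressors.

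The proof has two new ingredients. The first is a reverse form, for indefinite matrices, of Letwin's inequality for the moment map. The second compares the variance of a quadratic polynomial with its second differences along chords defined by that map.

Section 2 describes the selection method. Section 3 states the conditions and results. Section 4 gives examples that prove sharpness, and Section 5 contains the proofs.

## 2. Variable Selection Method

### 2.1. Profiling by Differences

Let $Z$ list the $d=p+p(p+1)/2$ terms $X_j$, $X_j^2$ and $\sqrt2X_jX_k$ $(j<k)$. Then (1) reads $Y=\theta^TZ+m(U)+\varepsilon$, where $\|\theta\|_2^2=\|\beta\|_2^2+\|\Gamma\|_F^2$.

Suppose that there are $n=2N$ independent observations, numbered in increasing order of $U$. Following Yatchew [7], put

$$R_i=Y_{2i}-Y_{2i-1},\qquad D_i=Z_{2i}-Z_{2i-1},\qquad i=1,\dots,N.$$

Let $D$ be the $N\times d$ matrix with rows $D_i^T$.

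### 2.2. Selection with Instruments

The algorithm uses the constants $s,\sigma,L$ in the conditions of Section 3. It does not use the distribution of $X$.

**Step 1 (Instruments).** Minimize $\kappa$ over matrices $w\in\mathbb R^{N\times d}$, with columns $w_a$, and $M\in\mathbb R^{d\times d}$, subject to

$$\max_a\|w_a\|_2\le\kappa\sqrt N,\qquad M+M^T\succeq2I,\qquad \max_{a,b}\left|(w^TD/N-M)_{ab}\right|\le\frac1{8s}.\tag{2}$$

If (2) is infeasible, return zero.

**Step 2 (Estimation).** Put $\lambda=\kappa(L+3\sigma\sqrt{\log d})/\sqrt N$. Let $\hat\theta$ minimize $\|\vartheta\|_1$ subject to

$$\|w^T(R-D\vartheta)/N\|_\infty\le\lambda.$$

**Step 3 (Selection).** Select the terms with $|\hat\theta_a|>8\lambda\sqrt s$.

Step 1 is a semidefinite program and Step 2 is a linear program. Step 2 is a version of the Dantzig selector [8]. Choosing weights by convex programming follows Javanmard and Montanari [9], who take $M=I$. Here $M$ is left free, which allows us to prove feasibility for every log-concave design.

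## 3. Asymptotic Properties of Variable Selection

Let $\mathcal S$ be the space of symmetric $p\times p$ matrices with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. The Frobenius and nuclear norms are $\|A\|_F$ and $\|A\|_*$. The *matrix* of a quadratic polynomial $x^TAx+b^Tx+b_0$ is $A\in\mathcal S$. A random vector is *isotropic* if it has mean zero and covariance $I$. Positive constants $c,C$ are universal unless stated otherwise.

The conditions on model (1) are as follows.

**(B1)** The error $\varepsilon$ is $N(0,\sigma^2)$ and independent of $(X,U)$.

**(B2)** For every $u$, the law of $X$ given $U=u$ is log-concave. Its covariance satisfies $\tau_{\min}I\preceq\Sigma(u)\preceq\tau_{\max}I$, with $\tau_{\min}>0$.

**(B3)** $EX=0$, and $\mu(u)=E(X\mid U=u)$ satisfies $\|\mu(u)\|_\infty\le C_\mu$.

**(B4)** $U\in[0,1]$ and $|m(u)-m(u')|\le L|u-u'|^{1/2}$.

**(B5)** The vector $\theta$ has at most $s\ge1$ nonzero entries.

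First we give the main inequality.

**Theorem 1.** Let $X$ be isotropic and log-concave. For every nonzero $A\in\mathcal S$ and every $b\in\mathbb R^p$,

$$\operatorname{Var}(X^TAX+b^TX)\ \ge\ c\,\frac{\|A\|_F^4}{\|A\|_*^2}\ \ge\ c\,\frac{\|A\|_F^2}{\operatorname{rank}A}.\tag{3}$$

Both bounds are attained, up to a universal constant, at every rank.

**Corollary 1.** Under (B2), if $A$ involves at most $s$ second-order terms and at most $q$ predictors, then for every $b$,

$$E\operatorname{Var}(X^TAX+b^TX\mid U)\ge\frac{c\,\tau_{\min}^2}{\min(s,q)}\|A\|_F^2.$$

Next we describe the rest of the spectrum. The covariance of the second-order terms, adjusted for all main effects, is the self-adjoint operator $\Sigma^{(2)}$ on $\mathcal S$ defined by

$$\langle A,\Sigma^{(2)}A\rangle=\min_b\operatorname{Var}(X^TAX+b^TX).$$

For a standard Gaussian vector, all its eigenvalues equal 2.

**Theorem 2.** Let $X$ be isotropic and log-concave. The eigenvalues $\lambda_i$ of $\Sigma^{(2)}$ satisfy

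$$\frac cp\le\lambda_i\le8,\qquad \sum_i(\lambda_i-2)^2\le289p,\qquad \frac{2}{p(p+1)}\sum_i\frac1{\lambda_i}\le C.$$

The upper bound 8 is Letwin's, and the middle inequality follows quickly from his results. The last inequality uses the sharp order in Theorem 1. It says that the total asymptotic variance of least squares for the second-order coefficients is at most a universal multiple of its Gaussian value.

Although $\Sigma^{(2)}$ may be badly conditioned, there are instruments whose covariance with the second-order terms is entrywise close to a well-conditioned operator.

**Theorem 3.** Let $X$ be isotropic and log-concave. There is a self-adjoint operator $\Phi$ on $\mathcal S$, with spectrum in $[c,C]$, that has the following property. For every unit vector $v$ and every $t\in(0,1/2]$, there is a polynomial $W$ of degree at most two such that

$$EW(X)=0,\qquad EW(X)^2\le C\log^4(1/t),$$

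and, for every quadratic polynomial $f$ with matrix $A$,

$$\left|E[W(X)f(X)]-v^T\Phi(A)v\right|\le Ct\|A\|_F.$$

Finally, we apply this to the algorithm of Section 2.

**Theorem 4.** Suppose that (B1)–(B5) hold and $p\ge2$. There is a constant $C_0$, depending only on $\tau_{\min},\tau_{\max},C_\mu$, such that if $n\ge C_0s^2\log^4(es)\log^9p$, then with probability at least $1-3/d$,

$$\|\hat\theta-\theta\|_2\le8\lambda\sqrt s\le C_0(\sigma+L)\log^2(es)\sqrt{\frac{s\log p}{n}}.\tag{4}$$

On this event, Step 3 selects exactly the active terms if every nonzero $|\theta_a|$ exceeds twice the right side of (4).

For comparison, the minimax error in Gaussian linear regression is of order $\sigma\sqrt{s\log(p/s)/n}$ [10], even without interactions or the function $m$. We do not know whether the factor $\log^2(es)$ is necessary, and we make no optimality claim for the sample size condition. Interactions of order three and higher are not covered.

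## 4. Examples

The following calculations are exact. Let $V$ be uniform on the ball of radius $\sqrt{r+2}$ in $\mathbb R^r$. This vector is isotropic and log-concave, and

$$\operatorname{Var}\|V\|_2^2=\frac{r(r+2)^2}{r+4}-r^2=\frac{4r}{r+4}.$$

Append $p-r$ independent standard normal coordinates, and let $A$ be the projection on the first $r$ coordinates. Both ratios in (3) equal one, while the variance is less than four. This proves the sharpness statement in Theorem 1.

The same effect occurs without squared terms. Let $V'$ be an independent copy of $V$ and put $X=(V+V',V-V')/\sqrt2$. Then $X$ is symmetric, isotropic and log-concave, but

$$\operatorname{Var}\Big(\sum_{j=1}^rX_jX_{r+j}\Big)=\frac14\operatorname{Var}\big(\|V\|_2^2-\|V'\|_2^2\big)=\frac{2r}{r+4}.$$

Thus the order in Corollary 1 is sharp for pure interactions as well.

***Table 1.*** *Smallest eigenvalue of $\Sigma^{(2)}$ for isotropic designs.*

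| Design | Smallest eigenvalue |
|---|---|
| Gaussian | $2$ |
| Uniform on a cube | $4/5$ |
| Uniform on a ball | $4/(p+4)$ |
| Any log-concave design | at least $c/p$ |
| Independent signs (not log-concave) | $0$ |

## 5. Proof of Theorems

Call a probability measure *regular* if it has density $e^{-\psi}$ on a bounded open convex set $K$, where $\psi$ is convex and smooth with bounded derivatives of all orders. Every isotropic log-concave measure is a limit, with convergence of all moments, of regular isotropic measures. To see this, convolve with a small Gaussian, restrict to a large ball and standardize.

We use four known facts.

**(F1)** For a centered regular measure $\nu$, there is a smooth convex function $\varphi$ such that $e^{-\varphi}$ is a probability density and $\nabla\varphi:\mathbb R^p\to K$ is a diffeomorphism carrying $e^{-\varphi}dy$ to $\nu$. The Hessian $H=\nabla^2\varphi$ is bounded. See Klartag [11]. The map $\nabla\varphi$ is called the moment map.

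**(F2)** Under $e^{-\varphi}dy$, every bounded smooth $g$ satisfies $\operatorname{Var}g\le E\mathcal D(g)$, where $\mathcal D(g)=\nabla g^TH^{-1}\nabla g$. This is the Brascamp–Lieb inequality [12]. For vector or matrix functions, $\mathcal D$ is summed over the entries.

**(F3)** For isotropic log-concave $X$ and $A\in\mathcal S$, $\operatorname{Var}(X^TAX)\le8\|A\|_F^2$. This is Theorem 1.2 of [5], also stated in Theorem 2.1 of [13].

**(F4)** Under a log-concave measure, a polynomial $g$ of degree $k\le4$ satisfies $\|g\|_q\le Cq^k\|g\|_2$ for $q\ge2$. See [3].

We first prove three lemmas. In Lemmas 1 and 2, $\nu$ is centered and regular with covariance $S$, and $E$ is expectation under $e^{-\varphi}dy$. Integration by parts gives $EH=S$. For $A,B\in\mathcal S$, put

$$h(A,B)=\operatorname{tr}(AHBH),\qquad e(A,B)=\sum_{k,l}(H^{-1})_{kl}\operatorname{tr}(A\,\partial_kH\,B\,\partial_lH).$$

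These forms are symmetric and bilinear, and they are nonnegative when $A,B\succeq0$. Write $h_A=h(A,A)$ and $e_A=e(A,A)$. For $B,B'\succeq0$, let $\mathcal E(B,B')=E[h(B,B')+e(B,B')]$. Write $|A|=(A^2)^{1/2}$.

**Lemma 1.**

(a) If $B\succeq0$, then $2Ee_B\le Eh_B\le2\operatorname{tr}(BSBS)$.

(b) For every $A\in\mathcal S$,

$$\tfrac14\operatorname{tr}(ASAS)\le Eh_A\le2\operatorname{tr}(ASAS).$$

(c) If $\nabla^2\psi\succeq G$ for a constant matrix $G\succ0$, then $H\preceq G^{-1}$.

Part (a) is Letwin's inequality [5], together with the energy estimate behind it, and (c) is known [14]. We include their short proofs. The new statement is the lower bound in (b). It does not follow from Jensen's inequality, because $h_A$ is not convex in $H$ when $A$ is indefinite.

**Proof.** The change of variables in (F1) gives

$$\log\det H=-\varphi+\psi(\nabla\varphi).\tag{5}$$

As in [11], define

$$\mathcal Lg=e^{\varphi}\operatorname{div}(e^{-\varphi}H^{-1}\nabla g)=\operatorname{tr}(H^{-1}\nabla^2g)-\nabla\psi(\nabla\varphi)^T\nabla g.$$

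Differentiating (5) twice gives

$$\mathcal LH=-H+H\nabla^2\psi(\nabla\varphi)H+Q,\qquad Q_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH).\tag{6}$$

The last two matrices in the sum are positive semidefinite.

We claim that

$$E\mathcal Lg\le0\quad\text{if $g$ is smooth and bounded and $\mathcal Lg$ is bounded below.}\tag{7}$$

The function $\mathcal L\varphi=p-\nabla\psi(\nabla\varphi)^T\nabla\varphi$ is bounded, and $\varphi$ has compact sublevel sets. For large $T$, choose a smooth $\zeta$ with $-1\le\zeta'\le0$, with $\zeta'=-1$ on $(-\infty,2T]$ and $\zeta=0$ on $[3T,\infty)$. Integration by parts gives

$$E[\mathcal D(\varphi);\varphi\le2T]\le E[\zeta(\varphi)\mathcal L\varphi]=O(T).$$

Let $\chi_T=\chi(\varphi/T)$, where $\chi$ is a smooth cutoff equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. The last bound implies $E|\mathcal L\chi_T|=O(1/T)$. Hence $E[\chi_T\mathcal Lg]=E[g\mathcal L\chi_T]\to0$, and Fatou's lemma proves (7).

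Put $q_A=\operatorname{tr}(AHAQ)$. Since $AHA\succeq0$, equation (6) yields

$$\tfrac12\mathcal Lh_A\ge-h_A+q_A+e_A.$$

The quantities $q_A$ and $e_A$ are invariant under linear changes of coordinates, with $A$ regarded as a quadratic form in $x=\nabla\varphi$. At a given point we may therefore assume $H=I$ and $A=\operatorname{diag}(a_i)$. Then

$$q_A=\sum_{i,j,k}a_i^2\varphi_{ijk}^2,\qquad e_A=\sum_{i,j,k}a_ia_j\varphi_{ijk}^2.$$

By symmetry of the third derivatives,

$$q_A-e_A=\frac12\sum_{i,j,k}(a_i-a_j)^2\varphi_{ijk}^2\ge0,\qquad q_A+2e_A=\frac13\sum_{i,j,k}(a_i+a_j+a_k)^2\varphi_{ijk}^2\ge0.$$

Thus $q_A+e_A\ge\max(2e_A,-e_A)\ge0$. By (7), $e_A$ is integrable and

$$-Eh_A\le Ee_A\le\tfrac12Eh_A.\tag{8}$$

For (a), apply (F2) to $B^{1/2}HB^{1/2}$ and use (8):

$$Eh_B-\operatorname{tr}(BSBS)\le Ee_B\le\tfrac12Eh_B.$$

For (b), change coordinates so that $S=I$ and $A$ is diagonal. Write $A=JB$, where $B=|A|$ and $J$ is diagonal with entries $\pm1$. Put

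$$P=B^{1/2}HB^{1/2},\qquad O=\tfrac12(P-JPJ).$$

Then $EO=0$, $\|O\|_F^2=(h_B-h_A)/2$ and $\mathcal D(O)=(e_B-e_A)/2$. By (F2) and both sides of (8),

$$Eh_B-Eh_A\le Ee_B-Ee_A\le\tfrac12Eh_B+Eh_A.$$

Therefore $Eh_A\ge\frac14Eh_B\ge\frac14\|EP\|_F^2=\frac14\|A\|_F^2$. The upper bound follows from $h_A\le h_B$ and (a).

For (c), change coordinates so that $G=I$. The function $\operatorname{tr}H^k$ is convex on positive matrices, so (6) gives

$$\mathcal L\operatorname{tr}H^k\ge k(\operatorname{tr}H^{k+1}-\operatorname{tr}H^k).$$

By (7), $E\operatorname{tr}H^k$ is nonincreasing in the integer $k\ge1$. This forces $H\preceq I$. ∎

**Lemma 2.** Suppose that a vector $v$ satisfies $v^THv\le1$ everywhere, and let $0<t\le1/2$. There is a linear functional $\ell$ on $\mathcal S$ such that, for every quadratic polynomial $f$ with matrix $A$,

$$|\ell(A)|\le C\log^2(1/t)\sqrt{\operatorname{Var}_\nu f},\tag{9}$$

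$$\left|\ell(A)-E[v^THAHv]\right|\le Ct\,\mathcal E(|A|,vv^T).\tag{10}$$

**Proof.** Put $z=v^T\nabla\varphi$. Integration by parts gives $Ez^2\le1$ and $E[ze^{\alpha z}]=\alpha E[v^THv\,e^{\alpha z}]$. Hence $Ee^{\alpha z}\le e^{\alpha^2/2}$ for all real $\alpha$. Define

$$\bar\varphi(y)=\frac{\varphi(y+tv)+\varphi(y-tv)}2,\qquad x_\pm(y)=\nabla\varphi(y\pm tv),\qquad x_0=\frac{x_++x_-}2.$$

Let $\Omega=\{|z|\le1/t\}$ and $\omega=1_\Omega e^{-\bar\varphi}dy$. Since $\varphi\le\bar\varphi\le\varphi+t^2/2$, the mass of $\omega$ lies between $1-2t^2$ and 1. Set

$$\ell(A)=\frac1{4t^2}\int(x_+-x_-)^TA(x_+-x_-)\,d\omega=\frac1{2t^2}\int\big[f(x_+)+f(x_-)-2f(x_0)\big]\,d\omega.$$

*Proof of (9).* We bound the densities $r_+,r_-,r_0$, relative to $\nu$, of the images of $\omega$ under $x_+,x_-,x_0$. Convexity gives $\bar\varphi(y\mp tv)\ge\varphi(y)\mp tz(y)$, and therefore

$$0\le r_\pm(x)\le e^{\pm tv^Tx}.$$

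The map $x_0=\nabla\bar\varphi$ is injective and takes values in $K$. By (5), convexity of $\psi$ and concavity of $\log\det$,

$$e^{-\psi(x_0)}\det\nabla^2\bar\varphi\ge e^{-\bar\varphi}.$$

Hence $0\le r_0\le1$. This is the usual midpoint estimate of optimal transport [15].

Put $g=r_++r_--2r_0$ and $k(x)=2\cosh(tv^Tx)$. Then $\int g\,d\nu=0$ and $\ell(A)=(2t^2)^{-1}\int fg\,d\nu$. In the decomposition

$$g=(k-2)-(k-r_+-r_-)+2(1-r_0),$$

each bracket is nonnegative and has integral $O(t^2)$. Thus $\|g\|_1\le Ct^2$. Also $|g|\le k+2$, so $\|g\|_2\le C$. Interpolation gives $\|g\|_{q/(q-1)}\le Ct^{2-4/q}$ for $q\ge2$. By Hölder's inequality and (F4),

$$|\ell(A)|\le Cq^2t^{-4/q}\sqrt{\operatorname{Var}_\nu f}.$$

Take $q=2+\log(1/t)$.

*Proof of (10).* Write $A=|A|^{1/2}J|A|^{1/2}$, with $J$ symmetric and orthogonal. Put

$$F=|A|^{1/2}Hv,\qquad \bar F(y)=\frac1{2t}\int_{-t}^tF(y+rv)\,dr,\qquad \mathcal E_0=\mathcal E(|A|,vv^T).$$

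Then

$$\ell(A)=\int\bar F^TJ\bar F\,d\omega,\qquad E[v^THAHv]=E[F^TJF],\qquad \mathcal E_0=E\big[\|F\|_2^2+\mathcal D(F)\big].$$

By Cauchy–Schwarz, $\|\partial_vF\|_2^2\le(v^THv)\mathcal D(F)\le\mathcal D(F)$.

For $y\in\Omega$ and $|r|\le t$, we have $\varphi(y+rv)\le\varphi(y)+2$. Consequently

$$E\big[\|\bar F-F\|_2^2;\Omega\big]\le t\int_{-t}^t\int_\Omega\|\partial_vF(y+rv)\|_2^2\,e^{-\varphi(y)}dy\,dr\le Ct^2\mathcal E_0.$$

So replacing $\bar F$ by $F$ in $\ell(A)$ changes it by at most $Ct\mathcal E_0$. Replacing $e^{-\bar\varphi}$ by $e^{-\varphi}$ then changes it by at most $t^2\mathcal E_0$.

It remains to remove $1_\Omega$. Integration by parts gives

$$E[z^2\|F\|_2^2]=E[\partial_v(z\|F\|_2^2)]\le E\|F\|_2^2+\tfrac12E[z^2\|F\|_2^2]+2E\|\partial_vF\|_2^2.$$

Thus $E[\|F\|_2^2;\Omega^c]\le t^2E[z^2\|F\|_2^2]\le4t^2\mathcal E_0$, which proves (10). ∎

Lemma 2 needs a pointwise bound on $H$. We obtain one by decomposing the measure with Eldan's stochastic localization [16].

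**Lemma 3.** Let $\nu_0$ be regular and isotropic. There is a random pair $(\nu,G)$, taking finitely many values, with the following properties. The measure $\nu$ is regular and its potential satisfies $\nabla^2\psi\succeq G\succ0$. If $S$ is its covariance and $\mathbb E$ denotes the average over the pair, then

$$\mathbb E\operatorname{Var}_\nu f\le\operatorname{Var}_{\nu_0}f,\qquad \mathbb E(v^TG^{-1}v)^2\le e^6,$$

$$e^{-10}\|A\|_F^2\le\mathbb E\operatorname{tr}(ASAS)\le e^6\|A\|_F^2,$$

for all quadratic polynomials $f$, unit vectors $v$ and $A\in\mathcal S$.

**Proof.** Eldan's process consists of random measures $\nu_t$, with covariance matrices $S_t$, such that $\mathbb E\nu_t=\nu_0$ and

$$\nu_t(dx)\propto\exp\big(\eta_t^Tx-\tfrac12x^TG_tx\big)\nu_0(dx),\qquad G_t=\int_0^tS_r^{-1}dr,$$

$$dS_t=S_t^{1/2}\Big(\sum_kT_k\,d\mathsf B_{k,t}\Big)S_t^{1/2}-S_t\,dt.$$

Here $\eta_t$ is a random vector, $\mathsf B$ is a Brownian motion, and $T_k=E[\xi_k\xi\xi^T]$, where $\xi$ is the standardization of a vector with law $\nu_t$. Each $\nu_t$ is regular.

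For a unit vector $v$, (F3) and duality give

$$\sum_k\|T_kv\|_2^2=\big\|E[(v^T\xi)\xi\xi^T]\big\|_F^2\le8.$$

Put $A_t=S_t^{1/2}AS_t^{1/2}$. By Itô's formula, the drift of $\|A_t\|_F^2=\operatorname{tr}(AS_tAS_t)$ is

$$-2\|A_t\|_F^2+\sum_k\operatorname{tr}(A_tT_kA_tT_k).$$

The absolute value of the sum is at most $\sum_k\|T_kA_t\|_F^2\le8\|A_t\|_F^2$. All coefficients are bounded because the support is bounded. Taking expectations gives

$$e^{-10t}\|A\|_F^2\le\mathbb E\|A_t\|_F^2\le e^{6t}\|A\|_F^2.$$

Take $(\nu,G)=(\nu_1,G_1)$. Operator convexity of the inverse gives $G^{-1}\preceq\int_0^1S_r\,dr$. The last display with $A=vv^T$ then proves the bound on $G^{-1}$.

Finally, the moments of $\nu$ up to order four and the entries of $S\otimes S$ and $G^{-1}\otimes G^{-1}$ form a bounded random vector. Its mean is a finite convex combination of its values. Replace the law of $(\nu,G)$ by this combination. The bounds above are unchanged, and so is the identity $\mathbb E\int(f-E_{\nu_0}f)^2d\nu=\operatorname{Var}_{\nu_0}f$, which gives the variance inequality. ∎

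**Proof of Theorems 1 and 3.** Suppose first that the law of $X$ is regular, and apply Lemma 3. For each $\nu$, let $H$ and $\mathcal E_\nu$ be defined from its centered translate. Translation does not change the matrix of a quadratic polynomial. Define

$$\Phi(A)=\mathbb E\,E[HAH],\qquad \bar{\mathcal E}=\mathbb E\,\mathcal E_\nu.$$

The operator $\Phi$ is self-adjoint. By Lemma 1(b) and Lemma 3, its spectrum lies in $[e^{-10}/4,\,2e^6]$.

By Lemma 1(a), $\bar{\mathcal E}(B,B)\le3e^6\|B\|_F^2$ for $B\succeq0$. Apply this to the sum of two positive semidefinite matrices of unit norm. Nonnegativity and bilinearity give

$$\bar{\mathcal E}(B,B')\le C\|B\|_F\|B'\|_F\qquad(B,B'\succeq0).\tag{11}$$

Fix a unit vector $v$ and put $\rho^2=v^TG^{-1}v$. By Lemma 1(c), Lemma 2 applies to the vector $v/\rho$. Call the resulting functional $\ell_\nu$, and set $\ell_v=\mathbb E[\rho^2\ell_\nu]$. By (9), Cauchy–Schwarz and Lemma 3,

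$$|\ell_v(A)|\le C\log^2(1/t)\sqrt{\operatorname{Var}f(X)}\tag{12}$$

for every quadratic polynomial $f$ with matrix $A$. By (10) and homogeneity,

$$|\ell_v(A)-v^T\Phi(A)v|\le Ct\,\bar{\mathcal E}(|A|,vv^T).\tag{13}$$

To prove Theorem 1, write $A=\sum_ia_iv_iv_i^T$ with orthonormal $v_i$. Since $\sum_i|a_i|v_iv_i^T=|A|$, inequalities (11)–(13) give

$$
\begin{aligned}
c\|A\|_F^2\le\sum_ia_i\,v_i^T\Phi(A)v_i
&\le C\log^2(1/t)\,\|A\|_*\sqrt{\operatorname{Var}f(X)}+Ct\,\bar{\mathcal E}(|A|,|A|)\\
&\le C\log^2(1/t)\,\|A\|_*\sqrt{\operatorname{Var}f(X)}+Ct\|A\|_F^2.
\end{aligned}
$$

Choose $t$ to be a small universal constant and absorb the last term. This proves the first inequality in (3). The second follows from $\|A\|_*^2\le\operatorname{rank}(A)\|A\|_F^2$. Both pass to general $X$ by convergence of moments. Sharpness was shown in Section 4.

For Theorem 3, (11) bounds the right side of (13) by $Ct\|A\|_F$. For general $X$, take regular approximations and a subsequence along which $\Phi$ converges. For each fixed $(v,t)$, the functionals $\ell_v$ are bounded, so they converge along a further subsequence. The limit satisfies (12) and the bound $Ct\|A\|_F$ in (13).

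By (12), the map $f\mapsto\ell_v(A)$ is a functional of norm at most $C\log^2(1/t)$ on the centered polynomials of degree at most two, with the $L^2$ norm. Its Riesz representative is the required $W$. ∎

**Proof of Corollary 1.** Given $U=u$, apply Theorem 1 to $\Sigma(u)^{-1/2}(X-\mu(u))$. The matrix of the polynomial becomes $\Sigma(u)^{1/2}A\Sigma(u)^{1/2}$. It has rank at most $\min(2s,q)$ and Frobenius norm at least $\tau_{\min}\|A\|_F$. Average over $u$. ∎

**Proof of Theorem 2.** The first statement follows from Theorem 1 and (F3).

For the second, we may assume that the law is regular. Put $x=\nabla\varphi$ and $\Delta=H-I$. Then $E\Delta=0$, and Lemma 1(a) gives $E\|\Delta\|_F^2\le p$. Integration by parts gives $E[xg(x)]=E[H\nabla g(x)]$ for polynomials $g$. Hence

$$\operatorname{Cov}(x^TAx,x^TBx)=2\langle A,B\rangle+E[\operatorname{tr}(\Delta A)\,x^TBx]+2E[x^TA\Delta Bx].$$

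Both expectations on the right are bilinear forms whose coefficients are rearrangements of the tensor $E[\Delta_{ij}x_kx_l]$. By (F3) and duality,

$$\sum_{i,j,k,l}\big(E[\Delta_{ij}x_kx_l]\big)^2\le8\sum_{i,j}E\Delta_{ij}^2\le8p.$$

Adjustment for the main effects subtracts an operator of rank at most $p$ and norm at most 8. The Hilbert–Schmidt norm of $\Sigma^{(2)}-2I$ is therefore at most $3\sqrt{8p}+8\sqrt p\le17\sqrt p$.

In particular, at most $289p$ eigenvalues are smaller than one, and each of them is at least $c/p$. Hence $\sum_i\lambda_i^{-1}\le Cp^2$. ∎

**Proof of Theorem 4.** In this proof, constants may depend on $\tau_{\min},\tau_{\max},C_\mu$. Put $\Lambda=\log^2(es)$. We first show that, with probability at least $1-1/d$, program (2) is feasible with $\kappa\le C\Lambda$.

Condition on $U_1,\dots,U_n$, and write $\Sigma_i=\Sigma(U_i)$ and $\mu_i=\mu(U_i)$. Let $\Phi_i$ be the operator of Theorem 3 for $\Sigma_i^{-1/2}(X_i-\mu_i)$, and put

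$$\Psi_i(A)=\Sigma_i^{1/2}\,\Phi_i\big(\Sigma_i^{1/2}A\Sigma_i^{1/2}\big)\,\Sigma_i^{1/2}.$$

Then $\langle A,\Psi_i(A)\rangle\ge c\|A\|_F^2$.

Take $t=c_0/s$, with $c_0$ small. Theorem 3 and polarization give a symmetric matrix $W_i^{(2)}$ of centered quadratic polynomials in $X_i$. Its entries have $L^2$ norm at most $C\Lambda$, and for $f(x)=x^TAx+b^Tx$,

$$\max_{j,k}\left|\big(E[W_i^{(2)}f(X_i)]-\Psi_i(A)\big)_{jk}\right|\le Ct\|A\|_F.$$

For the main effects take $W_i^{(1)}=\Sigma_i^{-1}(X_i-\mu_i)$. Then

$$E[W_i^{(1)}f(X_i)]=b+2A\mu_i+K_i(A),$$

where $K_i(A)=E[W_i^{(1)}(X_i-\mu_i)^TA(X_i-\mu_i)]$. By (F3), $\|K_i(A)\|_2\le C\|A\|_F$.

Identify $\mathbb R^p\times\mathcal S$ with $\mathbb R^d$ as in Section 2.1, and let bars denote averages over the $n$ observations. Define

$$M(b,A)=2\big(b+\bar K(A),\ C_1\bar\Psi(A)\big).$$

For a large constant $C_1$, we have $M+M^T\succeq2I$. Put $W_i=(W_i^{(1)},C_1W_i^{(2)})$, and let row $i$ of $w$ be $(W_{2i}-W_{2i-1})^T$.

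The $W_i$ are centered, and the observations are conditionally independent. Therefore every entry of $E[w^TD/N]-M$ is at most $C(t+\|\bar\mu\|_\infty)$ in absolute value. By (B3) and Hoeffding's inequality, $\|\bar\mu\|_\infty\le C\sqrt{\log p/n}$ with probability at least $1-1/(2d)$.

By (F4), $\|w_{ia}D_{ib}\|_q\le C\Lambda q^4$ and $\|w_{ia}^2\|_q\le C\Lambda^2q^4$. By symmetrization and the Khintchine and Minkowski inequalities, the centered averages of these variables over $i$ have $L^q$ norms at most

$$C\Lambda q^{9/2}/\sqrt N\qquad\text{and}\qquad C\Lambda^2q^{9/2}/\sqrt N.$$

Take $q=C\log p$ and apply Markov's inequality and a union bound. If $c_0$ is small and $C_0$ is large, (2) holds with $\kappa\le C\Lambda$, outside a further event of probability $1/(2d)$.

Now let $(w,M,\kappa)$ be the solution chosen in Step 1. It depends only on the design. Write $R=D\theta+\delta+\tilde\varepsilon$, where $\delta_i=m(U_{2i})-m(U_{2i-1})$. By (B4), $\|\delta\|_2\le L$. The $\tilde\varepsilon_i$ are independent $N(0,2\sigma^2)$ variables, independent of $w$. A Gaussian tail bound shows that $\theta$ is feasible in Step 2, except with probability $2/d$.

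On this event $\|\hat\theta\|_1\le\|\theta\|_1$. The error $\eta=\hat\theta-\theta$ therefore satisfies $\|\eta\|_1\le2\sqrt s\|\eta\|_2$ and $\|w^TD\eta/N\|_\infty\le2\lambda$. By (2),

$$\|\eta\|_2^2\le\eta^TM\eta\le2\lambda\|\eta\|_1+\frac{\|\eta\|_1^2}{8s}\le4\lambda\sqrt s\,\|\eta\|_2+\frac12\|\eta\|_2^2.$$

This proves (4). The selection statement follows from $\|\eta\|_\infty\le8\lambda\sqrt s$. ∎

## References

[1] Hao, N., Zhang, H. H. (2014). Interaction screening for ultrahigh-dimensional data. Journal of the American Statistical Association, 109: 1285-1301.

[2] Xia, Y., Yan, L. (2022). Variable selection based on profile forward selection of partial linear models with interactive terms. International Journal of Statistical Distributions and Applications, 8 (1): 14-23.

[3] Carbery, A., Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Mathematical Research Letters, 8: 233-248.

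[4] Glazer, I., Mikulincer, D. (2022). Anti-concentration of polynomials: dimension-free covariance bounds and decay of Fourier coefficients. Journal of Functional Analysis, 283: 109639.

[5] Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. Preprint.

[6] Balasubramanian, K., Kasiviswanathan, S. (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

[7] Yatchew, A. (1997). An elementary estimator of the partial linear model. Economics Letters, 57: 135-143.

[8] Candès, E., Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. The Annals of Statistics, 35: 2313-2351.

[9] Javanmard, A., Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. Journal of Machine Learning Research, 15: 2869-2909.

[10] Raskutti, G., Wainwright, M. J., Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Transactions on Information Theory, 57: 6976-6994.

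[11] Klartag, B. (2014). Logarithmically-concave moment measures I. Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics, 2116: 231-260.

[12] Brascamp, H. J., Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis, 22: 366-389.

[13] Liu, T. (2026). Stein kernels and normal approximation for log-concave bilinear forms. arXiv:2608.27657.

[14] Fathi, M. (2019). Stein kernels and moment maps. The Annals of Probability, 47: 2172-2185.

[15] McCann, R. J. (1997). A convexity principle for interacting gases. Advances in Mathematics, 128: 153-179.

[16] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geometric and Functional Analysis, 23: 532-569.
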